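# An aggregate subgradient method for directionally Lipschitz minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kiwiel proved that the accumulation points of his aggregate subgradient method are stationary when the objective is locally Lipschitz and the line searches are finite. We extend the method, still with bounded storage, to continuous functions whose subdifferentials may be unbounded or empty. If the line searches are finite, every accumulation point at which the objective is directionally Lipschitz is Clarke stationary. For objectives bounded below, the number of iterations needed to pass the stopping test has a bound that involves neither the dimension nor a modulus of continuity. For continuous functions definable in an o-minimal structure the line searches are always finite, and one directionally Lipschitz accumulation point forces the whole sequence to converge with finite length. In the semialgebraic case the values then converge at the rate $O(k^{-1/3})$. An example shows that Hölder continuity cannot replace the directional hypothesis for methods that move only in the span of the computed subgradients.

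*Mathematics Subject Classification:* Primary 65K05, Secondary 90C26, 49J52.

*Keywords:* Non-Lipschitz optimization, directionally Lipschitz functions, bundle methods, subgradient aggregation, o-minimal structures.

## 1. Introduction

This paper gives a descent method with bounded storage for minimizing a continuous function $f:\mathbb R^N\to\mathbb R$ that need not be locally Lipschitz. At each point we require the value of $f$ and one arbitrary nonzero Clarke normal to its epigraph. Any subgradient supplies such a normal. The method extends that of Kiwiel [10], which combines subgradient aggregation with the locality measures of Mifflin [16].

The main result of [10], Theorem 3.6, says that all accumulation points are stationary if $f$ is locally Lipschitz and the line searches are finite. Its proof needs locally bounded subgradients, both to make progress at null steps and to pass to the limit. We replace the Lipschitz hypothesis by Rockafellar's weaker condition, imposed only at the accumulation point. A continuous $f$ is *directionally Lipschitz* at $\bar x$ if, for some $h\in\mathbb R^N$,

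$$\limsup_{y\to\bar x,\ h'\to h,\ t\downarrow0}\ [f(y+th')-f(y)]/t<\infty .$$

This allows infinite slopes and empty subdifferentials. Examples, including penalties of fractional order, are given in the Appendix.

The closest earlier work is that of Burke and Lin [5] on gradient sampling for directionally Lipschitz functions. Their analysis leaves open convergence to a nonstationary point where the subdifferential is empty or the steepest descent direction is degenerate. Our Theorem 3.5, which concerns a different algorithm, has no such exceptional case. Non-Lipschitz functions have also been treated by mollification [9] and by direct search [3,20]. The direct search results rest on dense sets of directions or trial points, and [3] obtains local minima in this way.

We also show that the stopping test with tolerance $\varepsilon_s$ is passed within $C(1+f(x^1)-\inf f)/\varepsilon_s^2$ steps, where $C$ depends only on the parameters of the method. The dimension-free bounds of [7,12,22] depend on a Lipschitz constant; see [13] for a lower bound. We count iterations rather than evaluations and use an averaged stopping test, so we claim no improvement of those bounds on Lipschitz functions.

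For definable $f$, Theorem 3.8 shows that the whole sequence converges as soon as it has a directionally Lipschitz accumulation point. Related results for descent and bundle methods assume a strong Kurdyka–Łojasiewicz condition [17] or weak convexity [1,21]. Those of [15], for the subgradient method, assume Lipschitz continuity.

Several ideas are borrowed. The aggregation rules, the form of the line search and the null step estimate come from [10,16]. Normalization of subgradients is classical in convex and quasiconvex minimization [11,19], and random trial points are used in [5,7,22]. In the definable case we use the projection argument of [4], selection of definable curves in the manner of [14], and the summation argument of [2]. What we add is the aggregation of scaled epigraph normals, with locality measured on the graph, together with Lemmas 3.6 and 3.7.

Section 2 states the method and Section 3 analyses it. Section 4 contains concluding remarks.

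We use the following notation. The Euclidean norm and scalar product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. Throughout, $f$ is continuous. Let $T(y)$ be the Clarke tangent cone to $\operatorname{epi}f$ at $(y,f(y))$, let $\mathcal N(y)$ be its polar, and put

$$\partial f(y)=\{\xi:(\xi,-1)\in\mathcal N(y)\}.$$

A point $y$ is *stationary* if $0\in\partial f(y)$. For locally Lipschitz $f$ these are the notions of [10]. The cone $\mathcal N(y)$ is nonzero, and it is the closed convex hull of the limits of Fréchet normals at points tending to $(y,f(y))$.

We need two results of Rockafellar [18]; see also [6, Sections 2.5 and 2.9]. First, $f$ is directionally Lipschitz at $\bar x$ if and only if $\operatorname{int}T(\bar x)\neq\emptyset$. Second, for each $\zeta\in\operatorname{int}T(\bar x)$ there is $\delta>0$ such that

$$z+t\zeta'\in\operatorname{epi}f\quad\text{if } z\in\operatorname{epi}f,\ |z-(\bar x,f(\bar x))|<\delta,\ |\zeta'-\zeta|<\delta,\ 0<t<\delta. \tag{1.1}$$

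*Definable* means definable in a fixed o-minimal structure on the real field; semialgebraic functions are an example. We use three facts from [8].

- A definable function on $(0,1)$ is $C^1$ near $0$, and there it and its derivative have constant signs. If it is bounded, its derivative is therefore integrable near $0$.
- A definable family of nonempty sets has a definable selection.
- A definable set has a finite Whitney stratification into definable $C^1$ manifolds.

In addition, a semialgebraic function $\varphi$ that is nonzero near $0+$ has a Puiseux expansion, so $\varphi(\tau)\sim a\tau^b$ and $\tau\varphi'(\tau)/\varphi(\tau)\to b$ for some $a\ne0$ and $b$.

## 2. The method

Fix $M>0$ and $\gamma>0$. Neither has to be related to $f$. Define the set of scaled normals

$$D(y)=\{(g,\theta):(g,-\theta)\in\mathcal N(y),\ \max\{|g|/M,\theta\}=1\}.$$

It is nonempty, and its elements satisfy $|g|\le M$ and $0\le\theta\le1$. We suppose that one element $(g(y),\theta(y))\in D(y)$ is available at each $y$. Given $\xi\in\partial f(y)$, one takes $\theta=\min\{1,M/|\xi|\}$ and $g=\theta\xi$. Horizontal normals have $\theta=0$.

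Distances and linearization errors are measured by

$$\rho(x,y)=\max\{|x-y|,\ |f(x)-f(y)|/M\},$$

$$e(x,y)=\theta(y)[f(x)-f(y)]-\langle g(y),x-y\rangle .$$

The function $\rho$ is a continuous metric, and

$$|e(x',y)-e(x,y)|\le2M\rho(x,x'),\qquad |e(x,y)|\le 2M\rho(x,y). \tag{2.1}$$

A *cut* is a quadruple $c=(g,\theta,e,s)$. Its locality measure is the convex function

$$\alpha(c)=\max\{|e|,\gamma s^2\}.$$

A trial point $y$ generates, for the current point $x$, the cut $c(x,y)=(g(y),\theta(y),e(x,y),\rho(x,y))$. By (2.1),

$$\alpha(c(x,y))\le\beta(x,y):=\max\{2M\rho(x,y),\gamma\rho(x,y)^2\}. \tag{2.2}$$

When the current point changes from $x$ to $x'$, a cut is *moved* by

$$(g,\theta,e,s)\mapsto\big(g,\ \theta,\ e+\theta[f(x')-f(x)]-\langle g,x'-x\rangle,\ s+\rho(x,x')\big). \tag{2.3}$$

This map is affine, so it commutes with convex combinations. No trial points have to be stored. Below, the index $0$ is reserved for the aggregate cut, and $g_j^k$ denotes the first component of $c_j^k$.

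### 2.1. Algorithm

*Step 0: Initialization.* Choose $x^1$, a tolerance $\varepsilon_s\ge0$, a number $\bar t\in(0,1]$, and positive $m_L,m_\alpha,m_R$ with $m_L+m_\alpha<m_R<1$. Put $y^1=x^1$, $c_0^1=c_1^1=c(x^1,x^1)$, $J^1=\{1\}$, $i(1)=1$ and $k=1$.

*Step 1: Direction finding.* Find weights $\lambda_j^k\ge0$, $j\in J^k\cup\{0\}$, with sum $1$, that minimize

$$\tfrac12\Big|\sum_j\lambda_jg_j^k\Big|^2+\sum_j\lambda_j\alpha(c_j^k). \tag{2.4}$$

Put $\tilde c^k=(p^k,\Theta^k,E^k,\sigma^k)=\sum_j\lambda_j^kc_j^k$ and

$$d^k=-p^k,\qquad v^k=-|p^k|^2-\alpha(\tilde c^k),\qquad w^k=\tfrac12|p^k|^2+\alpha(\tilde c^k).$$

*Step 2: Stopping test.* Stop if $w^k\le\varepsilon_s$.

*Step 3: Line search.* Take one of the following steps. A *serious step* has $x^{k+1}=y^{k+1}=x^k+td^k$, where $0<t\le1$ and

$$f(x^{k+1})\le f(x^k)+m_Ltv^k, \tag{2.5a}$$

$$t\ge\bar t\quad\text{or}\quad\beta(x^k,x^{k+1})>m_\alpha|v^k|. \tag{2.5b}$$

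A *null step* has $x^{k+1}=x^k$ and a point $y^{k+1}$ such that

$$-\alpha(c(x^k,y^{k+1}))+\langle g(y^{k+1}),d^k\rangle\ge m_Rv^k. \tag{2.6}$$

*Step 4: Updating.* Put $i(k+1)=k+1$ after a serious step and $i(k+1)=i(k)$ after a null step. Choose $J^{k+1}$ with

$$\{k+1,i(k+1)\}\subset J^{k+1}\subset J^k\cup\{k+1\}.$$

Obtain $c_0^{k+1}$ from $\tilde c^k$, and each retained $c_j^{k+1}$ from $c_j^k$, by moving from $x^k$ to $x^{k+1}$. Put $c_{k+1}^{k+1}=c(x^{k+1},y^{k+1})$. Replace $k$ by $k+1$ and return to Step 1.

Three stored cuts suffice. If $f$ is $M$-Lipschitz, then $\theta\equiv1$ and $\rho(x,y)=|x-y|$, and (2.4) is the dual of the subproblem in [10]. In that case (2.2) shows that every run of the algorithm of [10] with $\gamma>0$ and without distance resets is a run of Algorithm 2.1. We shall need no resets.

We record three consequences of the rules. The cut $c_{i(k)}^k$ has locality measure zero, and $w^k$ is at most the optimal value of (2.4) by convexity of $\alpha$. Hence

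$$|p^k|^2\le|v^k|,\qquad w^k\le|v^k|\le2w^k\le M^2. \tag{2.7}$$

If $\lambda_j^k>0$, then $j$ minimizes $\langle g_j^k,p^k\rangle+\alpha(c_j^k)$ over $J^k\cup\{0\}$. Comparison with the index $i(k)$ gives

$$\alpha(c_j^k)\le2M|p^k|\quad\text{if }\lambda_j^k>0. \tag{2.8}$$

In particular, $d^k\ne0$ in Step 3.

Finally, define convex weights by $\Lambda_1^1=1$ and

$$\Lambda_j^{k+1}=\lambda_0^{k+1}\Lambda_j^k+\lambda_j^{k+1},\qquad 1\le j\le k+1, \tag{2.9}$$

where undefined terms are zero. Induction and the triangle inequality give

$$(p^k,\Theta^k,E^k)=\sum_j\Lambda_j^k\big(g(y^j),\theta(y^j),e(x^k,y^j)\big),\qquad \sigma^k\ge\sum_j\Lambda_j^k\rho(x^k,y^j). \tag{2.10}$$

### 2.2. Line Search Procedure

Write $x,d,v$ for $x^k,d^k,v^k$, and fix $m$ with $m_L<m<m_R-m_\alpha$.

(a) Put $t_L=0$ and $t=t_U=1$.

(b) If $t$ satisfies (2.5), return a serious step.

(c) If $y^{k+1}=x+td$ satisfies (2.6), return a null step.

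(d) If $f(x+td)\le f(x)+mtv$, put $t_L=t$. Otherwise put $t_U=t$.

(e) Pick $t$ in the central $80\%$ of $[t_L,t_U]$ and go to (b).

In the *randomized variant*, each execution of (c) also tests (2.6) at a new independent point, drawn uniformly from the ball of radius $|d|$ about $x$.

The deterministic procedure will be shown to be finite under the following condition.

**(H)** If $x,d\in\mathbb R^N$, $a<0$, $t_i\downarrow0$ and $f(x+t_id)-f(x)\ge at_i$ for all $i$, then $\limsup_i\langle g(x+t_id),d\rangle\ge a$.

For locally Lipschitz $f$, (H) follows from the semismoothness hypothesis (2.16) of [10], because $\langle\theta\xi,d\rangle\ge\min\{0,\langle\xi,d\rangle\}$.

## 3. Convergence

We first deal with the line search. For definable functions we need a chain rule, which is a form of the projection formula of [4].

**Lemma 3.1.** *Let $f$ and $y:(0,1)\to\mathbb R^N$ be definable. For all sufficiently small $\tau>0$,*

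$$\langle g,y'(\tau)\rangle=\theta\,(f\circ y)'(\tau)\quad\text{for every }(g,\theta)\in D(y(\tau)).$$

**Proof.** Take a finite definable Whitney stratification of $\operatorname{epi}f$. For small $\tau$ the curve $z(\tau)=(y(\tau),f(y(\tau)))$ is $C^1$ and lies in one stratum $X$. A Fréchet normal to $\operatorname{epi}f$ at any point is orthogonal to the stratum containing that point. By Whitney's condition (a), every limit of such normals at points tending to $z(\tau)$ is orthogonal to the tangent space of $X$ at $z(\tau)$. This property passes to the closed convex hull, so $\mathcal N(y(\tau))$ is orthogonal to $z'(\tau)$. □

**Lemma 3.2.**

(i) *Under* (H), *Procedure 2.2 is finite.*

(ii) *If $f$ is definable, then* (H) *holds for every choice of $(g(y),\theta(y))\in D(y)$.*

(iii) *Suppose that $f\in W^{1,1}_{\rm loc}(\mathbb R^N)$ and that $g(y)=\theta(y)\nabla f(y)$ for almost every $y$. Then the randomized variant is finite with probability one, whether or not* (H) *holds.*

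**Proof.** Consider an infinite execution. The inequality in (d) fails at $t=1$, since otherwise (b) would have returned. Thus it always fails at $t_U$ and holds at $t_L$. The endpoints have a common limit $t^*$, at which it holds by continuity. Hence $t^*<1$, and there are trial steps $t_i\downarrow t^*$ with

$$f(x+t_id)-f(x+t^*d)>mv(t_i-t^*). \tag{3.1}$$

For large $i$ we also have

$$\beta(x,x+t_id)\le m_\alpha|v|. \tag{3.2}$$

If $t^*=0$, this follows from continuity. If $t^*>0$, then (2.5a) holds strictly at $t^*$, hence at $t_i$ for large $i$, so (2.5b) must fail there.

(i) Since (c) does not return, (2.2) and (3.2) give

$$\langle g(x+t_id),d\rangle<(m_R-m_\alpha)v<mv$$

for large $i$. Together with (3.1), this contradicts (H) at the point $x+t^*d$.

(ii) Take $x,d,a,t_i$ as in (H). The derivative of $f(x+td)-f(x)-at$ has constant sign for small $t>0$. It cannot be negative, since this function vanishes at $0$ and is nonnegative at each $t_i$. Lemma 3.1 now gives $\langle g(x+td),d\rangle\ge\theta(x+td)a\ge a$ for small $t$.

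(iii) By (3.2) and $m_R-m>m_\alpha$, there is an open ball $U$ about $x+t^*d$, contained in the sampling ball, on which $\beta(x,\cdot)\le(m_R-m)|v|$. Fix $i$ with $x+t_id\in U$. By continuity, (3.1) persists when both points are shifted by the same small vector.

For almost every such shift, the increment of $f$ is the integral of $\langle\nabla f,d\rangle$ along the segment. Hence $\langle\nabla f,d\rangle>mv$ on a subset of $U$ of positive measure. Almost every point of this subset has $\langle g,d\rangle\ge mv$ and therefore satisfies (2.6).

Thus, if an infinite execution exists, the sampling ball contains a fixed set of positive measure on which (2.6) holds. Infinitely many independent draws miss that set with probability zero. □

From now on we assume that every execution of Step 3 is completed, by any procedure. Put

$$\Delta_k=f(x^k)-f(x^{k+1}),\qquad \ell_k=\rho(x^k,x^{k+1}).$$

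The letters $C,C_0,C_1$ denote positive constants that depend only on $M,\gamma,m_L,m_\alpha,m_R$ and $\bar t$. The value of $C$ may change between occurrences. The next lemma covers serious and null steps by one inequality.

**Lemma 3.3.** *Let $\kappa_0=(1-m_R)^2/(8M^2)$. At every step,*

$$m_L\ell_k\sqrt{w^k}\le\Delta_k,\qquad\text{and}\qquad m_L\ell_k^2\le\Delta_k\ \text{ if }\Delta_k\le M^2, \tag{3.3}$$

$$w^{k+1}\le w^k-\kappa_0(w^k)^2+C_0\Delta_k. \tag{3.4}$$

**Proof.** We omit the index $k$. At a null step $\ell=\Delta=0$, so (3.3) is trivial. Let $g$ and $\alpha$ be the first component and the locality measure of the new cut. By (2.6), $\langle g,p\rangle+\alpha\le m_R|v|$. In the next subproblem give weight $\nu\in[0,1]$ to this cut and $1-\nu$ to the aggregate. Then

$$w^{k+1}\le w+\nu(\langle g,p\rangle+\alpha-|v|)+\tfrac12\nu^2|g-p|^2\le w-\nu(1-m_R)w+2M^2\nu^2 .$$

The choice $\nu=(1-m_R)w/(4M^2)$, admissible by (2.7), proves (3.4).

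At a serious step we have $t|v|\le\Delta/m_L$ and $\ell=\max\{t|p|,\Delta/M\}$. By (2.7), both $t|p|\sqrt w$ and $t^2|p|^2$ are at most $t|v|$, and $\sqrt w\le M$. This proves (3.3).

Next we show that

$$w^2\le C\Delta. \tag{3.5}$$

If $t\ge\bar t$, then $\Delta\ge m_L\bar tw$. Otherwise (2.5b) gives

$$\ell\ge\min\{m_\alpha w/(2M),\ (m_\alpha w/\gamma)^{1/2}\}\ge w/C,$$

and (3.3) gives $w^{3/2}\le C\Delta$. In both cases (3.5) follows, since $w\le M^2/2$.

In view of (3.5), it remains to prove that $w^{k+1}\le w+C\Delta$. For $\Delta>M^2$ this follows from (2.7). For $\Delta\le M^2$, give full weight to the moved aggregate cut. Its last two components are $E-\Theta\Delta+t|p|^2$ and $\sigma+\ell$. Using $\gamma\sigma^2\le w$ and (3.3), we get

$$\big|E-\Theta\Delta+t|p|^2\big|\le|E|+\Delta/m_L,\qquad \gamma(\sigma+\ell)^2\le\gamma\sigma^2+(2\sqrt\gamma+\gamma)\Delta/m_L .$$

So its locality measure grows by at most $C\Delta$. □

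To relate $w^k$ to stationarity, define a *sample at $x$* to be a finite family $(\lambda_j,y_j,g_j,\theta_j)$ with convex weights $\lambda_j$ and $(g_j,\theta_j)\in D(y_j)$. Write $e_j=\theta_j[f(x)-f(y_j)]-\langle g_j,x-y_j\rangle$ and

$$(p,\Theta,S,E,Q)=\sum_j\lambda_j\big(g_j,\ \theta_j,\ \rho(x,y_j),\ e_j,\ e_j^2\big).$$

By (2.10), the weights $\Lambda_j^k$ define a sample at $x^k$ with $p=p^k$, $E=E^k$ and $S\le\sigma^k$.

**Lemma 3.4.** *Let $f$ be directionally Lipschitz at $\bar x$. There are $\eta,\kappa>0$ such that $\Theta\ge\kappa$ for every sample at a point $x$ with $|x-\bar x|\le\eta$ and $|p|+S\le\kappa$. If $\bar x$ is not stationary, then $\eta$ and $\kappa$ can be chosen so that no such sample exists.*

**Proof.** Choose $\zeta=(h,h_0)\in\operatorname{int}T(\bar x)$. If $\bar x$ is not stationary, then $(0,-1)$ is not in the polar of $T(\bar x)$, so some tangent vector has a negative last component. Since $T(\bar x)$ is the closure of its interior, we take $h_0<0$ in that case.

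By (1.1) and continuity, there is $\eta>0$ such that $T(y)$ contains the open ball of radius $\delta$ about $\zeta$ whenever $|y-\bar x|\le2\eta$. For these $y$ and all $(g,\theta)\in D(y)$,

$$\langle g,h\rangle-\theta h_0\le-\delta|(g,\theta)|\le-a,\qquad a:=\delta\min\{1,M\}.$$

Let $|x-\bar x|\le\eta$. For all other $y$ we have $\rho(x,y)\ge\eta$, and the left side is at most $M|h|+|h_0|$. Averaging gives

$$\langle p,h\rangle-\Theta h_0\le-a+(a+M|h|+|h_0|)S/\eta .$$

Hence $\Theta h_0\ge a/2$ whenever $|p|+S$ is small enough. This bounds $\Theta$ from below if $h_0>0$, and it is impossible if $h_0\le0$. □

We can now prove the main result.

**Theorem 3.5.** *Let $f:\mathbb R^N\to\mathbb R$ be continuous, and suppose that every line search of Algorithm 2.1 is finite.*

(i) *If the algorithm makes $K$ steps, then*

$$\sum_{k=1}^K(w^k)^2\le C\,[1+f(x^1)-f(x^{K+1})],$$

*where $C$ is independent of $f$ and $N$. If $\varepsilon_s>0$ and $f$ is bounded below, the algorithm stops after at most $C[1+f(x^1)-\inf f]/\varepsilon_s^2$ steps.*

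(ii) *Let $\varepsilon_s=0$, and let $\bar x$ be the last iterate of a finite run or an accumulation point of an infinite run. If $f$ is directionally Lipschitz at $\bar x$, then $0\in\partial f(\bar x)$.*

**Proof.** Part (i) follows by summing (3.4) and using $w^1\le M^2/2$.

In part (ii), a finite run ends with $w^k=0$. In an infinite run we have $f(x^k)\downarrow f(\bar x)$, so $w^k\to0$ by (i). Since $|p^k|^2\le2w^k$ and $\gamma(\sigma^k)^2\le w^k$, in both cases there are samples at points $x$ for which $|x-\bar x|+|p|+S$ is arbitrarily small. By Lemma 3.4, $\bar x$ is stationary. □

In particular, the iterates never accumulate at a directionally Lipschitz point whose subdifferential is empty. The Appendix shows that the directional hypothesis in (ii) cannot be deleted.

For definable functions the conclusion can be strengthened. We first prove an inequality of Kurdyka–Łojasiewicz type for samples.

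**Lemma 3.6.** *Let $f$ be definable and directionally Lipschitz at $\bar x$, with $f(\bar x)=0$. There are $\eta,\tau_0>0$ and a positive nondecreasing function $\chi$ on $(0,\tau_0)$, with $1/\chi$ integrable, such that*

$$|p|+S+\sqrt{|E|}+\sqrt Q\ \ge\ \chi(f(x)) \tag{3.6}$$

*for every sample at a point $x$ with $|x-\bar x|\le\eta$ and $0<f(x)<\tau_0$. If $f$ is semialgebraic, one can take $\chi(\tau)=a\tau^b$ with $a>0$ and $0\le b<1$, and arrange in addition that*

$$|p|+S+\sqrt{|E|}\ \ge\ af(x). \tag{3.7}$$

**Proof.** Take $\eta$ and $\kappa$ from Lemma 3.4. Let $\psi(\tau)$ be the infimum of the left side of (3.6) over all samples with $|x-\bar x|\le\eta$ and $f(x)=\tau$, where $\inf\emptyset=\infty$. By Carathéodory's theorem applied to $(p,S,E,Q)$, samples with $N+4$ terms suffice. The graph of $D$ is definable, so $\min\{\psi,1\}$ is definable and has a limit at $0+$. If this limit is positive, a constant $\chi$ will do.

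Suppose that $\psi(\tau)\to0$, and put $\mu(\tau)=\psi(\tau)+\tau$. For small $\tau$, select definably a point $x(\tau)$ as above and a sample at it for which the left side of (3.6) is at most $\mu(\tau)$. Shrinking the interval, we may assume that all the data are $C^1$, that $E$ has constant sign, and that each $\lambda_j$ is positive or identically zero. Discard the zero terms. Lemma 3.4 gives $\Theta\ge\kappa$ for small $\tau$.

Differentiate $e_j=\theta_j[\tau-f(y_j)]-\langle g_j,x-y_j\rangle$. The terms containing $y_j'$ and $(f\circ y_j)'$ cancel by Lemma 3.1, leaving

$$e_j'=\theta_j-\langle g_j,x'\rangle+\theta_j'[\tau-f(y_j)]-\langle g_j',x-y_j\rangle .$$

Multiply by $\lambda_j$, sum, and use $\sum\lambda_je_j'=E'-\sum\lambda_j'e_j$. This gives

$$\kappa\le\Theta\le|p||x'|+|E'|+\sum_j|\lambda_j'e_j|+\sum_j\lambda_j\rho(x,y_j)\big(M|\theta_j'|+|g_j'|\big). \tag{3.8}$$

Each of $|p|$, $\sqrt{|E|}$, $\sqrt{\lambda_j}\,|e_j|$ and $\lambda_j\rho(x,y_j)$ is at most $\mu$. Therefore

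$$\frac\kappa\mu\le|x'|+2\big|(\sqrt{|E|})'\big|+\sum_j\Big(2\big|(\sqrt{\lambda_j})'\big|+M|\theta_j'|+|g_j'|\Big). \tag{3.9}$$

Every function differentiated on the right is bounded and definable. Hence $1/\mu$ is integrable near $0$.

The function $\psi(\tau)-\tau$ has constant sign near $0$. This sign must be positive, because $1/(2\tau)$ is not integrable. Thus $\psi\ge\mu/2$. The function $\mu$ is positive, definable and tends to $0$, so it increases near $0$. We may therefore take $\chi=\mu/2$. In the semialgebraic case the leading exponent of $\mu$ is less than $1$, by integrability, which gives the stated form of $\chi$.

For (3.7), let $\psi_0$ be the corresponding infimum without $\sqrt Q$. Again only the case $\psi_0\to0$ needs proof. Repeat the selection with $\mu_0=\psi_0+\tau^2$. Inequality (3.8) still holds. By (2.1),

$$|\lambda_j'e_j|\le2M\mu_0|\lambda_j'|/\lambda_j=O(\mu_0/\tau).$$

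The other terms are estimated as in (3.9). They are also $O(\mu_0/\tau)$, since a bounded semialgebraic function has derivative $O(1/\tau)$. Thus $\mu_0/\tau$ is bounded away from zero near $0$, and so is $\psi_0/\tau$. □

The measure $w^k$ controls every term on the left of (3.6) except $\sqrt Q$. The reason is that errors of opposite signs can cancel in $E^k$. We control this term along the run instead, using the fact that a cut receives new weight only when it satisfies (2.8). Put

$$b_k=\max\{\sqrt2,\gamma^{-1/2}\}\sqrt{w^k},\qquad r_k=\frac1{2M}\Big(\sum_j\Lambda_j^k\,e(x^k,y^j)^2\Big)^{1/2}.$$

Then $|p^k|$, $\sigma^k$ and $\sqrt{|E^k|}$ are all at most $b_k$.

**Lemma 3.7.** *Suppose that the run is infinite and that $\Delta_k\le M^2$ for $k\ge k_0$. There are numbers $u_k$, $k\ge k_0$, with $u_{k_0}=\max\{b_{k_0},r_{k_0}\}$, such that*

$$b_k\le u_k,\qquad r_k\le5u_k,\qquad u_{k+1}^2\le u_k^2-\tfrac14\ell_ku_k+C_1\Delta_k. \tag{3.10}$$

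**Proof.** Write $\lambda=\lambda_0^{k+1}$. The updating rules, (2.1), (2.8), (2.9) and Minkowski's inequality give

$$\sigma^{k+1}\ge\lambda(\sigma^k+\ell_k),\qquad r_{k+1}^2\le\lambda(r_k+\ell_k)^2+(1-\lambda)b_{k+1}^2. \tag{3.11}$$

Define

$$\hat u_k=\begin{cases}u_k-\ell_k/4,&\ell_k\le u_k,\\ 6\ell_k,&\ell_k>u_k,\end{cases}\qquad u_{k+1}=\max\{b_{k+1},\hat u_k\}.$$

We prove by induction that

$$r_k^2\le u_k^2+24\sigma^ku_k. \tag{3.12}$$

This holds at $k_0$. It implies $r_k\le5u_k$, because $\sigma^k\le b_k\le u_k$. Assume (3.12) and omit the index $k$. We claim that

$$(r+\ell)^2\le\hat u^2+24(\sigma+\ell)\hat u. \tag{3.13}$$

If $\ell>u$, then $r+\ell\le6\ell=\hat u$. If $\ell\le u$, the left side is at most $u^2+24\sigma u+11\ell u$. The right side is then at least

$$u^2-\tfrac12\ell u+24\sigma u+24\ell u-6\ell(\sigma+\ell)\ \ge\ u^2+24\sigma u+\tfrac{23}2\ell u .$$

This proves (3.13). Substituting it into (3.11) yields (3.12) at $k+1$.

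For the last inequality in (3.10), note that $b_{k+1}^2\le b^2+C\Delta$ by (3.4). If $\ell>u$, then $\ell u$ and $\hat u^2$ are both at most $C\Delta$ by (3.3), and the inequality follows. If $\ell\le u$, then

$$\hat u^2\le u^2-\tfrac14\ell u,\qquad b^2\le u^2-\tfrac14\ell u+\tfrac12\ell b .$$

The second estimate is checked separately for $b\ge u/2$ and for $b<u/2$. Since $\ell b\le C\Delta$ by (3.3), the proof is complete. □

**Theorem 3.8.** *Let $f$ be continuous and definable, and let $\varepsilon_s=0$. Suppose that an infinite run of Algorithm 2.1 has an accumulation point $\bar x$ at which $f$ is directionally Lipschitz. Then*

$$\sum_k|x^{k+1}-x^k|<\infty,\qquad x^k\to\bar x,\qquad 0\in\partial f(\bar x).$$

*If $f$ is also semialgebraic, then for some $\nu>0$*

$$f(x^k)-f(\bar x)=O(k^{-1/3}),\qquad |x^k-\bar x|=O(k^{-\nu}).$$

*Here $k$ counts both serious and null steps, and the implied constants may depend on $f$ and on the run.*

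**Proof.** Stationarity follows from Theorem 3.5. Assume that $f(\bar x)=0$ and put $\tau_k=f(x^k)$, so that $\tau_k\downarrow0$. If some $\tau_k$ is zero, all later steps are null and there is nothing more to prove. So let $\tau_k>0$ for all $k$.

Apply Lemma 3.7 with a large $k_0$, and put $V_k=u_k^2+C_1\tau_k$. Then

$$V_k-V_{k+1}\ge\tfrac14\ell_ku_k. \tag{3.14}$$

If $\lim V_k>0$, then $u_k$ has a positive limit, and (3.14) gives $\sum\ell_k<\infty$.

Suppose that $V_k\to0$. For small $V>0$ define

$$\omega(V)=\min\Big\{\sqrt{V/2},\ \frac{\chi(V/(2C_1))}{3+10M}\Big\}.$$

This function is nondecreasing, and $1/\omega$ is integrable near $0$. Let $V_k$ be small and $|x^k-\bar x|\le\eta$. By (3.6) and (3.10),

$$\chi(\tau_k)\le3b_k+2Mr_k\le(3+10M)u_k .$$

Either $u_k^2\ge V_k/2$ or $\tau_k\ge V_k/(2C_1)$. In both cases $u_k\ge\omega(V_k)$, and (3.14) gives

$$\ell_k\le4\int_{V_{k+1}}^{V_k}\frac{dV}{\omega(V)}. \tag{3.15}$$

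Choose a large $k$ with $|x^k-\bar x|+4\int_0^{V_k}dV/\omega(V)<\eta$. By induction, all later iterates stay within $\eta$ of $\bar x$ and satisfy (3.15). Thus again $\sum\ell_k<\infty$. Since $|x^{k+1}-x^k|\le\ell_k$, the sequence has finite length and converges to $\bar x$.

Now let $f$ be semialgebraic, and put $H_k=w^k+C_0\tau_k$. For large $k$, (3.7) gives $a\tau_k\le3b_k$, so $H_k=O(\sqrt{w^k})$. By (3.4) there is $a'>0$ such that $H_{k+1}\le H_k-a'H_k^4$ for large $k$. Convexity of $H\mapsto H^{-3}$ gives $H_{k+1}^{-3}\ge H_k^{-3}+3a'$. Hence both $\tau_k$ and $w^k$ are $O(k^{-1/3})$.

Finally, (2.6) and (2.7) give $\gamma\rho(x^j,y^j)^2\le2M^2$ for all $j$. Since $\sum\ell_k<\infty$, the distances $\rho(x^k,y^j)$ are bounded. By (2.1) and (2.10),

$$r_k^2=O(\sigma^k)=O(k^{-1/6}).$$

Start the construction of Lemma 3.7 afresh at a large index $k$. The new sequence has $V_k=O(k^{-1/6})$, and (3.15) holds for it from $k$ onward. Thus $|x^k-\bar x|\le4\int_0^{V_k}dV/\omega(V)$. Since $\chi(\tau)=a\tau^b$ with $b<1$, this integral is bounded by a constant times a positive power of $V_k$. □

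## 4. Conclusions

After a change in the scaling of subgradients and in the measurement of distance, the stationarity theorem of [10] holds for continuous functions at every directionally Lipschitz accumulation point, provided that the line searches are finite. Three cuts are enough, and no resets are needed. For definable objectives the line searches are always finite, and such an accumulation point is the limit of the whole sequence.

Two limitations remain. We have not bounded the number of evaluations within a line search. Also, near a point where $f$ is not directionally Lipschitz, a small value of $w^k$ need not indicate stationarity.

## Appendix

The following continuous functions are directionally Lipschitz, although in general they are not locally Lipschitz. Here $f_0$ is locally Lipschitz and $0<q<1$.

1. Let $f=f_0+\varphi$, where $\varphi$ is continuous and nondecreasing in each coordinate. Then $h=(-1,\dots,-1)$ works at every point. An instance is $\varphi(x)=\sum_i\max\{x_i,0\}^q$.

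2. Let $f=f_0+\sum_i\max\{F_i,0\}^q$, with finitely many $C^1$ functions $F_i$. Suppose that the gradients of those $F_i$ that vanish at $\bar x$ are positively linearly independent there. Then some $h$ has a negative scalar product with all these gradients, and this $h$ works at $\bar x$.

3. Let $f$ be quasiconvex and $f(z)<f(\bar x)$. For $y$ near $\bar x$ and $h'$ near $z-\bar x$ we have $f(y+h')<f(y)$, so $f(y+th')\le f(y)$ for $0\le t\le1$. Thus $f$ is directionally Lipschitz at every point that is not a global minimizer. Minimizers are stationary, so Theorem 3.5(ii) needs no directional hypothesis for continuous quasiconvex functions.

The last example shows the limit of the theorem. For rational $q\in(0,1)$ let

$$f(x)=|x_2|^q+x_1^2+\max\{x_1-|x_2|,0\}+\min\{x_1+|x_2|,0\},\qquad x\in\mathbb R^2 .$$

This function is semialgebraic and locally Hölder continuous with exponent $q$, and its level sets are bounded. Near a point $(0,x_2)$ with $x_2\ne0$ it is smooth, and its gradient at that point is a nonzero multiple of $(0,1)$.

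Consider unit Fréchet normals to the epigraph at points $(y,f(y))$ with $y\to0$. If $y_2\neq0$, they are proportional to $(\xi,-1)$ with $|\xi_1|\le1+2|y_1|$ and $|\xi_2|\ge q|y_2|^{q-1}-1$. Their limits are therefore $(0,\pm1,0)$, and both occur. If $y_2=0$, they are orthogonal to $(1,0,1+2y_1)$, because the curve $t\mapsto(t,0,t+t^2)$ lies in the epigraph. Hence $\mathcal N(0)$ is orthogonal to $(1,0,1)$. It follows that the origin is not stationary, and that $g(0)=(0,M)$, $\theta(0)=0$ is an admissible choice.

With this choice, take any method whose iterates and trial points lie in $x^1$ plus the span of the vectors $g$ already computed, and start it on the $x_2$-axis. It never leaves that axis, and the axis contains no stationary point. This applies to Algorithm 2.1 with the deterministic Procedure 2.2, whose iterates are bounded here. For such methods the directional hypothesis of Theorem 3.5(ii) cannot be replaced by Hölder continuity with any exponent below one, even for semialgebraic functions.
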